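\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}

\title{Exact Step Size Ranges for\\ Forward-Reflected-Douglas--Rachford Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inclusion $0\in Ax+Bx+Cx$, where $A$ and $B$ are maximal monotone and $C$ is monotone and $\mu$-Lipschitz. Ryu and V\~u proved that their forward-reflected-Douglas--Rachford (FRDR) method solves it when the step sizes satisfy $\gamma<\beta/(1+2\mu\beta)$. We first add to FRDR a correction that needs no further operator evaluations, and we determine the exact step size range of the resulting method for all $\gamma\le\beta$. The range is $\gamma<1/(2\mu)$ when $\beta\ge2\gamma$, which no extension of forward-reflected-backward splitting can exceed, and $\gamma<1/(3\mu)$ when $\beta=\gamma$. We then return to FRDR itself. We find its exact range for affine $C$. For general $C$, we enlarge the known range for every $\beta$, to within $3\%$ of the best possible.
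\end{abstract}

\section{Introduction}

We study splitting methods for a sum of 3 monotone operators, where 2 are accessed through resolvents and the third, which is Lipschitz, through forward evaluations. Without the Lipschitz operator, the problem is solved by Douglas--Rachford (DR) splitting \cite{LM}. With only one resolvent, it is solved by Tseng's forward-backward-forward (FBF) splitting \cite{Tseng} and by Malitsky and Tam's forward-reflected-backward (FRB) splitting \cite{MT}.

Ryu and V\~u \cite{RV} showed that the natural combination of DR and FBF can diverge, and that a combination of DR and FRB, called FRDR, converges. Their step size condition falls short of both parent methods. It excludes equal step sizes for the two resolvents, which is the choice that gives DR, and it reaches the range of FRB only as one step size tends to infinity. Rieger and Tam \cite{RT} later gave a method with equal step sizes and proved its convergence on a quarter of the range of FRB.

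In this work, we show that this loss is due partly to the method and partly to the analysis. A correction of FRDR recovers the whole range of FRB once the ratio of the step sizes is at least 2, and two thirds of it when they are equal. We determine the exact range for these ratios and all ratios in between. The same analysis enlarges the range of the unmodified method and shows that it cannot match the corrected one.

Section~\ref{s:problem} gives the setting and summarizes the results. Section~\ref{s:prelim} collects the tools. Section~\ref{s:corr} treats the corrected method, and Section~\ref{s:frdr} treats FRDR. Section~\ref{s:comp} compares the results with those for other methods.

\section{Problem Statement, Contribution, and Prior Work}\label{s:problem}

Let $\HH$ be a real Hilbert space and let $\mu>0$. The problem is to
\begin{equation}\label{e:prob}
\text{find } x\in\HH\quad\text{such that}\quad 0\in Ax+Bx+Cx
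\end{equation}
under the assumptions of \cite{RV}:
\begin{itemize}
\item[(A1)] $A$ and $B$ are maximal monotone operators on $\HH$;
\item[(A2)] $C\colon\HH\to\HH$ is a monotone operator with Lipschitz constant $\mu$;
\item[(A3)] Problem \eqref{e:prob} has a solution.
\end{itemize}
Given step sizes $\gamma,\beta>0$ and points $x_0,x_{-1},u_0\in\HH$, the method of Ryu and V\~u is
\begin{equation}\tag{FRDR}
\begin{cases}
x_{n+1}=J_{\gamma B}\big(x_n-\gamma u_n-\gamma(2Cx_n-Cx_{n-1})\big)\\
y_{n+1}=J_{\beta A}(2x_{n+1}-x_n+\beta u_n)\\
u_{n+1}=u_n+\frac1\beta(2x_{n+1}-x_n-y_{n+1}).
\end{cases}
\end{equation}
Write $\sigma:=\gamma/\beta$. Their main theorem gives weak convergence of $(x_n)$ to a solution when
\begin{equation}\label{e:RV}
\beta/\gamma>1+2\mu\beta,\qquad\text{that is,}\qquad \gamma\mu<(1-\sigma)/2.
\end{equation}

Our first contribution is a corrected iteration with the same number of operator evaluations. For $0<\sigma\le1$, it converges on all problems satisfying (A1)--(A3) \emph{if and only if} $\gamma\mu<\Lambda(\sigma)$, where
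\begin{equation}\label{e:Lambda}
\Lambda(\sigma):=
\begin{cases}
1/2, & 0<\sigma\le 1/2,\\
\sqrt{\sigma(1-\sigma)}, & 1/2\le\sigma\le2/3,\\
\frac13\sqrt{4-3\sigma}, & 2/3\le\sigma\le1.
\end{cases}
\end{equation}
Our second contribution concerns FRDR as it stands. We weaken \eqref{e:RV} to
\[
\beta/\gamma>\max\big\{\tfrac34+\tfrac53\mu\beta,\ \tfrac23+2\mu\beta\big\},
\]
which permits $\gamma=\beta$ and even $\gamma>\beta$. For affine $C$, which includes the skew operators of primal-dual optimization, we give a necessary and sufficient condition. It shows that our general bound on $\gamma$ is at least $97\%$ of the best possible one.

To our knowledge, \eqref{e:RV} was the best condition available for FRDR. Morin, Banert, and Giselsson \cite{MBG} recover it from their framework of momentum correction, and they point out that it excludes $\gamma=\beta$. Their work and that of Chen and Tang \cite{CT} also add a cocoercive fourth operator.

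Three of our constants are known to be sharp for 2-operator special cases. Shehu \cite{Shehu} showed that the bound $1/(2\mu)$ of FRB cannot be improved. The bound $1/(3\mu)$ is that of the shadow DR method of Csetnek, Malitsky, and Tam \cite{CMT}. For $C=0$, FRDR is an instance of the Chambolle--Pock method, for which the sharp bound $\sigma<4/3$ in convex optimization appears in \cite{LY,BUG}.

Our proofs use the multiplier technique of Zames and Falb \cite{ZF,Willems}. It was applied to optimization algorithms by Lessard, Recht, and Packard \cite{LRP}, and related control-theoretic analyses of the optimistic gradient method appear in \cite{AP,ZBLG}.

\section{Preliminaries}\label{s:prelim}

We write $J_A=(\mathrm{Id}+A)^{-1}$ and use three facts from \cite{BC}. A sum of two maximal monotone operators is maximal monotone if one has full domain (Corollary 25.5). The graph of a maximal monotone operator is sequentially closed in the weak$\times$strong topology (Proposition 20.38). If the distance from a sequence to each point of a nonempty set converges, and all its weak sequential cluster points lie in that set, then the sequence converges weakly to a point of the set (Opial's lemma, Lemma 2.47).

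For sequences $X,Y$ in $\HH$ indexed by $\mathbb Z$, write $\scal XY=\sum_n\scal{X_n}{Y_n}$ and $\|X\|^2=\scal XX$. We call $X$ \emph{summable} if $\sum_n\|X_n\|<\infty$. Let $q$ be the shift $(qX)_n=X_{n-1}$. A \emph{filter} is an operator $\phi=\sum_{j\in\mathbb Z}\phi_jq^j$ with real, absolutely summable coefficients, and $\bar\phi:=\sum_j\phi_jq^{-j}$. Filters commute, and $\scal{\phi X}{Y}=\scal X{\bar\phi Y}$ if $X$ is summable and $Y$ is bounded. The filters
\[
d:=1-q,\qquad r:=1-(q+\bar q)/2
\]
satisfy
\begin{equation}\label{e:ids}
d+\bar d=\bar dd=2r,\qquad d^2=-2rq,\qquad 2q-q^2=1+2rq.
\end{equation}
The Fourier transform $\hat X(\theta)=\sum_nX_ne^{-in\theta}$ takes values in the complexification of $\HH$. It turns $q$ into $e^{-i\theta}$ and $r$ into $1-\cos\theta\in[0,2]$, and we identify filters with these functions of $\theta$. By Parseval's identity, a pointwise inequality $\phi\le\psi$ between real-valued filters implies $\scal{\phi X}X\le\scal{\psi X}X$.

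We call a real-valued filter $K$ \emph{admissible} if $\lambda:=1+rK$ factors as $\lambda=\bar\ell\ell$ with
\begin{equation}\label{e:ell}
\ell=\ell_0-\sum_{j\ge1}\ell_jq^j,\qquad \ell_1\ge\ell_2\ge\dots\ge0,\qquad \ell_0-\sum_{j\ge1}\ell_j=1.
\end{equation}
Every constant $K\ge0$ is admissible: take $\ell=1+\alpha d$, where $\alpha\ge0$ solves $2\alpha(1+\alpha)=K$. The next lemma is a finite-horizon form of the classical Zames--Falb inequality \cite{ZF,Willems}. We include a proof for set-valued operators.

\begin{lemma}\label{l:ZF}
Let $\ell$ satisfy \eqref{e:ell}, and let $B$ be monotone with $0\in B0$. If $X_n=b_n=0$ for $n\le0$ and $b_n\in BX_n$ for $1\le n\le N$, then
$\sum_{n=1}^N\scal{(\ell X)_n}{(\ell b)_n}\ge0$.
\end{lemma}

\begin{proof}
Let $T$ be the lower triangular $N\times N$ matrix with $T_{nn}=\ell_0$ and $T_{ni}=-\ell_{n-i}$ for $i<n$, and let $G=T^\top T$. For $i<j$,
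\[
G_{ij}=-\ell_0\ell_{j-i}+\sum_{k=1}^{N-j}\ell_k\ell_{j-i+k}\le-\ell_{j-i}\le0.
\]
The row sums $t_n$ of $T$ are positive and nonincreasing. Hence the $j$th row sum of $G$ is
$\rho_j=\ell_0t_j-\sum_{k=1}^{N-j}\ell_kt_{j+k}\ge t_j>0$.
Since $G$ is symmetric, the sum in the statement equals
\[
\sum_{i,j}G_{ij}\scal{X_i}{b_j}=\sum_j\rho_j\scal{X_j}{b_j}-\sum_{i<j}G_{ij}\scal{X_i-X_j}{b_i-b_j}\ge0.\qedhere
\]
\end{proof}

\section{FRB+DR with a Correction: The Exact Range}\label{s:corr}

For a parameter $\tau\ge0$ and points $x_0,x_{-1},u_0\in\HH$, consider the \emph{corrected FRDR} iteration
\begin{equation}\tag{CFRDR}
\begin{cases}
x_{n+1}=J_{\gamma B}\big(x_n-\gamma u_n-\gamma(2Cx_n-Cx_{n-1})\big)\\
v_{n+1}=2x_{n+1}-x_n-\tau(Cx_{n+1}-2Cx_n+Cx_{n-1})\\
y_{n+1}=J_{\beta A}(v_{n+1}+\beta u_n)\\
u_{n+1}=u_n+\frac1\beta(v_{n+1}-y_{n+1}).
\end{cases}
\end{equation}
The first line uses $2Cx_n-Cx_{n-1}$ as a prediction of $Cx_{n+1}$, and the second passes the prediction error to the other resolvent. The next iteration needs $Cx_{n+1}$ anyway, so $C$ is evaluated once per iteration. The idea of putting forward evaluations into the extrapolation step is due to Yan \cite{Yan}, whose PD3O method uses a first difference of a cocoercive operator there.

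The choice $\tau=0$ is FRDR. For every $\tau$, we obtain FRB when $A=0$, and DR when $C=0$ and $\beta=\gamma$. When $\tau=\beta=\gamma$, the variable $z_n=x_n-\gamma u_n-\gamma(2Cx_n-Cx_{n-1})$ gives the form
\begin{equation}\label{e:single}
\begin{cases}
x_{n+1}=J_{\gamma B}z_n\\
y_{n+1}=J_{\gamma A}(2x_{n+1}-z_n-\gamma Cx_{n+1})\\
z_{n+1}=z_n+y_{n+1}-x_{n+1}-\gamma(Cx_{n+1}-Cx_n).
\end{cases}
\end{equation}
For $B=0$, this is shadow DR \cite{CMT}. The combination of DR and FBF that fails in \cite{RV} differs from \eqref{e:single} only in having $Cy_{n+1}-Cx_{n+1}$ as its last difference.

We begin with three lemmas that hold for all $\gamma,\beta>0$ and $\tau\ge0$. The iteration is equivalent to the following relations for $n\ge1$:
\begin{equation}\label{e:incl}
\begin{gathered}
b_n:=-\tfrac1\gamma(x_n-x_{n-1})-u_{n-1}-2Cx_{n-1}+Cx_{n-2}\in Bx_n,\\
u_n\in Ay_n,\qquad y_n=v_n-\beta(u_n-u_{n-1}).
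\end{gathered}
\end{equation}
Let $M(x,u):=\big((B+C)x+u\big)\times(A^{-1}u-x)$. Under (A1)--(A3), $M$ is maximal monotone, $\zer M$ is nonempty, and $x_\star$ solves \eqref{e:prob} whenever $(x_\star,u_\star)\in\zer M$.

The first lemma uses the quadratic form of \cite{RV}, but it does not need that form to be positive definite.

\begin{lemma}\label{l:weak}
Assume (A1)--(A3). Put $\Delta x_n=x_n-x_{n-1}$ and $\Delta u_n=u_n-u_{n-1}$. If $\sum_{n\ge1}(\|\Delta x_n\|^2+\|\Delta u_n\|^2)<\infty$, then $(x_n,u_n)$ converges weakly to a point of $\zer M$.
\end{lemma}

\begin{proof}
Put $e_n=Cx_n-Cx_{n-1}$ and
\begin{align*}
p_n&:=b_n+Cx_n+u_n=-\Delta x_n/\gamma+\Delta u_n+e_n-e_{n-1},\\
p_n'&:=y_n-x_n=\Delta x_n-\beta\Delta u_n-\tau(e_n-e_{n-1}).
\end{align*}
Then $(p_n,p_n')\in M(x_n,u_n)$ and $(p_n,p_n')\to0$. Thus every weak sequential cluster point of $(x_n,u_n)$ is in $\zer M$.

Fix $(x_\star,u_\star)\in\zer M$, and put $\tilde x_n=x_n-x_\star$ and $\tilde u_n=u_n-u_\star$. Monotonicity of $B+C$ and of $A$ gives
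\[
\alpha_n:=\scal{\tilde x_n}{p_n-\tilde u_n}\ge0,\qquad \alpha_n':=\scal{\tilde u_n}{p_n'+\tilde x_n}\ge0.
\]
Define
\[
P(x,u):=\tfrac1\gamma\|x\|^2-2\scal xu+\beta\|u\|^2,\qquad
V_n:=P(\tilde x_n,\tilde u_n)-2\scal{\tilde x_n-\tau\tilde u_n}{e_n}.
\]
Expanding $\alpha_n+\alpha_n'=\scal{\tilde x_n}{p_n}+\scal{\tilde u_n}{p_n'}$, we get
\begin{equation}\label{e:energy}
V_n-V_{n-1}+2(\alpha_n+\alpha_n')=-P(\Delta x_n,\Delta u_n)-2\scal{\Delta x_n-\tau\Delta u_n}{e_{n-1}}.
\end{equation}
The right-hand side is absolutely summable, so $V_n$ is bounded above. We also have
\begin{equation}\label{e:lower}
V_n=\tfrac1\gamma\|\tilde x_n\|^2+\beta\|\tilde u_n\|^2+2\alpha_n-2\scal{\tilde x_n}{p_n}-2\scal{\tilde x_n-\tau\tilde u_n}{e_n}.
\end{equation}
Since $\alpha_n\ge0$ and $p_n,e_n\to0$, the sequence $(x_n,u_n)$ is bounded and $V_n$ is bounded below. Now \eqref{e:energy} shows that $\sum_n(\alpha_n+\alpha_n')<\infty$ and that $V_n$ converges. By \eqref{e:lower}, $\frac1\gamma\|\tilde x_n\|^2+\beta\|\tilde u_n\|^2$ converges. Opial's lemma, applied in this equivalent norm, finishes the proof.
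\end{proof}

Given $(x_\star,u_\star)\in\zer M$, replace $A$, $B$, and $C$ by
\[
A(\cdot+x_\star)-u_\star,\qquad B(\cdot+x_\star)+u_\star+Cx_\star,\qquad C(\cdot+x_\star)-Cx_\star.
\]
By \eqref{e:incl}, this only translates the iterates. In convergence proofs we may therefore assume
\begin{equation}\label{e:norm}
0\in A0,\qquad 0\in B0,\qquad C0=0.
\end{equation}
Let $K$ be admissible and $\lambda=1+rK$. For a summable sequence $X$, the sequence $CX=(CX_n)_n$ is then summable too, and we define
\begin{gather}
\xi:=dX,\qquad e:=d(CX),\qquad W:=(1-K\bar q/2)\xi+\tau qe,\notag\\
I:=2\scal{\lambda X}{(1+2rq)CX}=2\scal X{CX}+\scal\xi{(K+2\lambda q)e},\label{e:I}\\
Q:=\tfrac1\gamma\scal{\lambda\xi}\xi+I-\tfrac1\beta\|W\|^2.\notag
\end{gather}
The second expression for $I$ follows from $2r=\bar dd$. By (A2) and \eqref{e:norm},
\begin{equation}\label{e:Cfacts}
\scal X{CX}\ge0,\qquad \scal\xi e\ge0,\qquad \|e\|\le\mu\|\xi\|.
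\end{equation}
The second lemma reduces convergence to an inequality that involves neither $A$ nor $B$.

\begin{lemma}\label{l:crit}
Assume (A1)--(A3) and \eqref{e:norm}. Suppose that, for some admissible $K$ and some $\varepsilon>0$, we have $Q\ge\varepsilon\|\xi\|^2$ for every summable $X$. Then $(x_n,u_n)$ converges weakly to a point of $\zer M$.
\end{lemma}

\begin{proof}
Fix $N\ge2$. Set $X_n=0$ for $n\le0$ and $X_n=x_n$ for $1\le n\le N$. For $n>N$, define $X_n$ recursively by $(\ell X)_n=0$. Then $\ell X$ is supported in $\{1,\dots,N\}$. Since $\sum_{j\ge1}\ell_j<\ell_0$, the Neumann series for $\ell^{-1}$ shows that $X$ is summable. So is
\[
S:=(1+d)X-\tau d^2CX.
\]
Set $U_n=0$ for $n\le0$, $U_n=u_n$ for $1\le n\le N$, and
\[
U_n=U_{n-1}+\tfrac1\beta\big(S_n-J_{\beta A}(S_n+\beta U_{n-1})\big)\qquad(n>N).
\]
Finally, put $Z:=\xi/\gamma+qU+(1+2rq)CX$. By \eqref{e:ids} and \eqref{e:incl}, there are sequences $f$ and $f'$, supported in $\{1,2\}$ and independent of $N$, such that
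\begin{equation}\label{e:ext}
f_n-Z_n=b_n\quad(1\le n\le N),\qquad U_n\in A\big(S_n+f_n'-\beta(dU)_n\big)\quad(n\in\mathbb Z).
\end{equation}
They account for the starting points.

We first use $A$. Since $0\in A0$, we have
$\beta\scal{U_n}{U_n-U_{n-1}}\le\scal{U_n}{S_n+f_n'}$.
Hence $\|U_n\|\le\|U_{n-1}\|+\|S_n+f_n'\|/\beta$, so $U$ and $Z$ are bounded. Summing the same inequality over $n$ gives
\[
\beta\|dU\|^2\le2\scal U{S+f'}.
\]
From \eqref{e:ids} we have $S-\bar q\lambda X=\bar dW$. Therefore
\[
2\scal{\lambda X}{qU}=2\scal SU-2\scal W{dU}
\ge\beta\|dU-W/\beta\|^2-\tfrac1\beta\|W\|^2-2\scal U{f'}.
\]
Since $2\scal{\lambda X}{dX}=\scal{\lambda\xi}\xi$, it follows that
\begin{equation}\label{e:low}
2\scal{\lambda X}Z\ge Q+\beta\|dU-W/\beta\|^2-2\scal U{f'}.
\end{equation}

Next we use $B$. Put $b_n=0$ for $n\le0$. The value $(\ell Y)_n$ depends only on the terms $Y_j$ with $j\le n$. Hence \eqref{e:ext} and Lemma~\ref{l:ZF} give
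\begin{equation}\label{e:up}
\scal{\lambda X}{f-Z}=\scal{\ell X}{\ell(f-Z)}=\sum_{n=1}^N\scal{(\ell X)_n}{(\ell b)_n}\ge0.
\end{equation}
Combine \eqref{e:low} and \eqref{e:up}, and use $2\lambda X=2X+K\bar d\xi$. We obtain
\[
\varepsilon\|\xi\|^2+\beta\|dU-W/\beta\|^2\le2\scal Xf+2\scal U{f'}+\|Kdf\|\,\|\xi\|.
\]
The numbers $\scal Xf$, $\scal U{f'}$, and $\|Kdf\|$ do not depend on $N$. So $\|\xi\|$ is bounded uniformly in $N$. The same then holds for $\|W\|$, by \eqref{e:Cfacts}, and for $\|dU\|$. For $2\le n\le N$ we have $\xi_n=\Delta x_n$ and $(dU)_n=\Delta u_n$. Let $N\to\infty$ and apply Lemma~\ref{l:weak}.
\end{proof}

The third lemma supplies counterexamples. In it, $q$, $d=1-q$, and $r=1-\re q$ are numbers.

\begin{lemma}\label{l:rot}
Let $q,a,c\in\mathbb C$ satisfy $|q|=1$, $q\ne1$, $\re c\ge0$, and $|c|\le\mu$. Put
\[
b:=-d/\gamma-qa-(1+2rq)c,\qquad w:=1+d-\beta da+2\tau rqc.
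\]
If $\re b\ge0$ and $\re(\bar aw)\ge0$, then there are operators on $\RR^2$ satisfying (A1)--(A3), with $C$ linear, and starting points for which $(x_n)$ does not converge.
\end{lemma}

\begin{proof}
Identify $\RR^2$ with $\mathbb C$. Let $B$ and $C$ be multiplication by $b$ and $c$. Let $A$ be multiplication by $a/w$ if $w\ne0$, and the normal cone operator of $\{0\}$ if $w=0$. Then (A1)--(A3) hold, with $0$ a solution. The sequences $x_n=q^{-n}$, $u_n=aq^{-n}$, and $y_n=wq^{-n}$ satisfy \eqref{e:incl}.
\end{proof}

We can now determine the step size range of the corrected method.

\begin{theorem}\label{t:main}
Let $0<\gamma\le\beta$ and $\tau=\min\{\beta,2\gamma\}$, and let $\Lambda$ be given by \eqref{e:Lambda}.
\begin{itemize}
\item[(i)] If (A1)--(A3) hold and $\gamma\mu<\Lambda(\gamma/\beta)$, then, from any starting points, the CFRDR iterates $(x_n,u_n)$ converge weakly to a point of $\zer M$. In particular, $x_n\rightharpoonup x_\star\in\zer(A+B+C)$.
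\item[(ii)] If $\gamma\mu\ge\Lambda(\gamma/\beta)$, then there are operators on $\RR^2$ satisfying (A1)--(A3) and starting points for which $(x_n)$ does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
Multiply $A$, $B$, $C$, $\mu$, and $u_n$ by $\gamma$, and divide $\beta$ and $\tau$ by $\gamma$. This lets us assume $\gamma=1$ and $\beta=1/\sigma$.

\emph{Case $\sigma\le1/2$.} Here $\tau=2$. With $K=0$, \eqref{e:I} and \eqref{e:Cfacts} give
\[
Q\ge\|\xi\|^2+2\scal\xi{qe}-\tfrac12\|\xi+2qe\|^2=\tfrac12\|\xi\|^2-2\|e\|^2\ge\tfrac12(1-4\mu^2)\|\xi\|^2.
\]
Lemma~\ref{l:crit} proves (i). For (ii), apply Lemma~\ref{l:rot} with $q=-i$, $a=0$, and $c=-i/2$, for which $b=-i/2$. This is the example of \cite{Shehu}.

\emph{Case $1/2\le\sigma\le1$.} Here $\tau=\beta=1/\sigma$. Put
\[
k:=\max\Big\{0,\,2-\frac4{3\sigma}\Big\},\qquad L:=\Lambda(\sigma),\qquad R:=\sqrt{(1-\sigma)^2+4L^2}.
\]
If $\sigma\le2/3$, then $k=0$ and $R^2=1+\sigma(2-3\sigma)\ge1$. If $\sigma\ge2/3$, then $\sigma k/2=\sigma-2/3$ and $R=5/3-\sigma$. In both cases,
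\begin{equation}\label{e:rel}
1-\sigma+\frac{\sigma k^2}4-\frac{L^2}\sigma=0,\qquad k(1-R)=\frac{\sigma k^2}2,\qquad 1-\sigma<1-\frac{\sigma k}2\le R.
\end{equation}

To prove (i), take $K=k$. Since $|1-k\bar q/2|^2=\lambda-k+k^2/4$, we have
\[
\sigma\|W\|^2=\sigma\scal{(\lambda-k+k^2/4)\xi}\xi+\scal\xi{(2q-kq^2)e}+\|e\|^2/\sigma.
\]
By \eqref{e:ids}, $(k+2\lambda q)-(2q-kq^2)=2kq$. Moreover, $\scal{\lambda\xi}\xi=(1+k)\|\xi\|^2-k\scal\xi{q\xi}$. Dropping the term $2\scal X{CX}\ge0$, we get
\begin{equation}\label{e:Qk}
Q\ge\Big(1-\sigma+k-\frac{\sigma k^2}4\Big)\|\xi\|^2+k\scal\xi{q(2e-(1-\sigma)\xi)}-\frac{\|e\|^2}\sigma.
\end{equation}
Since $\sigma\le1$, \eqref{e:Cfacts} gives $\|2e-(1-\sigma)\xi\|^2\le((1-\sigma)^2+4\mu^2)\|\xi\|^2$. Hence $Q\ge\varepsilon(\mu)\|\xi\|^2$, where
\[
\varepsilon(\mu):=1-\sigma+k-\frac{\sigma k^2}4-k\sqrt{(1-\sigma)^2+4\mu^2}-\frac{\mu^2}\sigma.
\]
This function is strictly decreasing, and $\varepsilon(L)=0$ by \eqref{e:rel}. So Lemma~\ref{l:crit} applies when $\mu<L$.

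To prove (ii), let $\mu\ge L$ and $\zeta:=1-\sigma+2iL$, so that $|\zeta|=R$. By the last part of \eqref{e:rel}, there is a number $q\ne1$ with $|q|=1$ and $\re(q\zeta)=1-\sigma k/2$. In Lemma~\ref{l:rot}, take
\[
c=-iL,\qquad a=\sigma(1-k\bar q/2)+qc.
\]
Then $b=q\zeta-1+\sigma k/2$, so $\re b=\re c=0$. The definitions of $b$ and $w$, with $\gamma=1$ and $\tau=\beta=1/\sigma$, also give
\begin{align*}
\re(\bar aw+b+c)
&=-r\Big(1-2\re(a-qc)+\frac{|a-qc|^2-|c|^2}\sigma\Big)\\
&=-r\Big(1-\sigma+\frac{\sigma k^2}4-\frac{L^2}\sigma\Big)=0.
\end{align*}
Thus $\re(\bar aw)=0$, and Lemma~\ref{l:rot} applies.
\end{proof}

In particular, if $\beta\ge1/\mu$, then CFRDR converges for every $\gamma<1/(2\mu)$. By \cite{Shehu}, no method that reduces to FRB with step size $\gamma$ when $A=0$ can allow more. At the other end, the single step size method \eqref{e:single} converges on all problems exactly when $\gamma<1/(3\mu)$.

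The proof also gives a sufficient condition for $\gamma>\beta$. Let $1<\sigma<4/3$ and $\tau=\beta$, and keep the scaling $\gamma=1$ and the formula for $k$. Inequality \eqref{e:Qk} still holds, and $\|2e-(1-\sigma)\xi\|\le(2\mu+\sigma-1)\|\xi\|$. The resulting coefficient of $\|\xi\|^2$ decreases in $\mu$ and equals $(4-3\sigma)(\sigma-1)/(3\sigma)>0$ at $\mu=4/3-\sigma$. Hence CFRDR converges in this regime whenever $\gamma\mu\le4/3-\sigma$.

\section{FRB+DR without a Correction: Convergent with Larger Steps}\label{s:frdr}

We now set $\tau=0$. The following theorem has the same method, assumptions, and conclusion as the main theorem of \cite{RV}. Its step size condition is strictly weaker than \eqref{e:RV} for all $\beta$ and $\mu$.

\begin{theorem}\label{t:general}
Assume (A1)--(A3), $\beta>0$, and $0<\gamma<\beta/\Psi(\mu\beta)$, where
\[
\Psi(m):=\max\big\{\tfrac34+\tfrac53m,\ \tfrac23+2m\big\}.
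\]
Then the FRDR iterates satisfy $x_n\rightharpoonup x_\star\in\zer(A+B+C)$.
\end{theorem}

\begin{proof}
Take $K=1$ and write $t=1-r=\cos\theta$. Then $\lambda=1+r=2-t$ and $\|W\|^2=\scal{(\frac14+r)\xi}\xi$. We bound $I$ in two ways. For any real-valued filter $\eta$ and any number $\omega>0$, the Cauchy--Schwarz and Young inequalities give
\begin{equation}\label{e:young}
\scal\xi{(\eta+2\lambda q)e}\ge-\mu\|(\eta+2\lambda\bar q)\xi\|\,\|\xi\|
\ge-\mu\Big\langle\Big(\omega+\frac{|\eta+2\lambda q|^2}{4\omega}\Big)\xi,\xi\Big\rangle.
\end{equation}
First take $\eta=1$ and $\omega=5/2$. Since $|1+2\lambda q|^2=9+8r$, we get
\begin{equation}\label{e:I1}
I\ge-\tfrac\mu5\scal{(17+4r)\xi}\xi.
\end{equation}

For the second bound, apply monotonicity of $C$ to the pairs $X_n,X_{n-2}$ and $X_n,X_{n-3}$. This gives
\[
\scal{(1+q)\xi}{(1+q)e}\ge0,\qquad \scal{(1+q+q^2)\xi}{(1+q+q^2)e}\ge0.
\]
Hence $I\ge\scal\xi{(\eta+2\lambda q)e}$ for
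\[
\eta:=1-\tfrac37|1+q|^2-\tfrac17|1+q+q^2|^2=-\tfrac17t(10+4t).
\]
For this $\eta$ and all $t\in[-1,1]$,
\[
|\eta+2\lambda q|^2+16-16\lambda=(\eta+2t)^2+4\eta t(1-t)=-\tfrac8{49}t^2(1-t)(33+16t)\le0.
\]
So \eqref{e:young} with $\omega=2$ yields
\begin{equation}\label{e:I2}
I\ge-2\mu\scal{\lambda\xi}\xi.
\end{equation}

Let $m=\mu\beta$ and $m_1=\min\{m,1/4\}$, so that $\Psi(m)=\frac34+\frac53m_1+2(m-m_1)$. We have
\[
\tfrac14+r+\tfrac15m_1(17+4r)\le\big(\tfrac34+\tfrac53m_1\big)\lambda\qquad(0\le r\le2).
\]
Indeed, both sides are affine in $r$, they agree at $r=2$, and at $r=0$ the inequality reads $m_1\le15/52$. Averaging \eqref{e:I1} and \eqref{e:I2} with weights $m_1/m$ and $1-m_1/m$, we conclude that
\[
\beta Q\ge\big(\beta/\gamma-\Psi(m)\big)\scal{\lambda\xi}\xi.
\]
Since $\lambda\ge1$, Lemma~\ref{l:crit} applies.
\end{proof}

For affine $C$, a different multiplier gives the exact range. For $r\in[0,2]$, write $s=\sqrt{1+4r}$ and define the continuous functions
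\[
g(r):=1-\frac4{(1+s)^2},\qquad
h(r):=\begin{cases}2\sqrt{r(2-r)},& r\le(1+\sqrt3)/2,\\ s/r,& r\ge(1+\sqrt3)/2.\end{cases}
\]
Let
\[
\Phi(m):=\max_{0\le r\le2}\big(g(r)+m\,h(r)\big).
\]

\begin{theorem}\label{t:affine}
Let $\gamma,\beta>0$.
\begin{itemize}
\item[(i)] If (A1)--(A3) hold, $C$ is affine, and $\gamma<\beta/\Phi(\mu\beta)$, then the FRDR iterates satisfy $x_n\rightharpoonup x_\star\in\zer(A+B+C)$.
\item[(ii)] If $\gamma\ge\beta/\Phi(\mu\beta)$, then there are operators on $\RR^2$ satisfying (A1)--(A3), with $C$ linear, and starting points for which $(x_n)$ does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D=\{c\in\mathbb C:\re c\ge0,\ |c|\le\mu\}$. For $|q|=1$, the number $1+2rq$ has real part $1+2r(1-r)$, imaginary part $\pm2r\sqrt{r(2-r)}$, and modulus $s$. Its real part is nonnegative exactly when $r\le(1+\sqrt3)/2$. Therefore
\begin{equation}\label{e:min}
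\min_{c\in D}\re\big((1+2rq)c\big)=-\mu r\,h(r).
\end{equation}
Put $K:=4/(1+s)$. From $4r=s^2-1$ we get
\begin{equation}\label{e:K}
\lambda=1+rK=s=|2-q|,\qquad 1-K/2=rK^2/4,\qquad |1-K\bar q/2|^2=\lambda\,g(r).
\end{equation}

(i) The function $K$ is smooth, even, and periodic in $\theta$, so it is a filter. It is admissible with $\ell=\sqrt{2-q}$, because this series equals $1$ at $q=1$ and has the form \eqref{e:ell} with the decreasing coefficients $\ell_j=\sqrt2\,\big|\binom{1/2}j\big|2^{-j}$.

After the normalization \eqref{e:norm}, $C$ is linear. Its complexification satisfies $\scal{Cz}z\in\|z\|^2D$ for all $z$, where the inner product is linear in its first argument. Parseval's identity, \eqref{e:min}, and $\|\hat\xi\|^2=2r\|\hat X\|^2$ give
\[
I=\frac1\pi\int_{-\pi}^\pi\lambda\re\big((1+2rq)\scal{C\hat X}{\hat X}\big)\,\mathrm d\theta
\ge-\frac\mu{2\pi}\int_{-\pi}^\pi\lambda\,h(r)\|\hat\xi\|^2\,\mathrm d\theta.
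\]
With \eqref{e:K} and $\lambda\ge1$, this implies
\[
\beta Q\ge\frac1{2\pi}\int_{-\pi}^\pi\lambda\Big(\frac\beta\gamma-g(r)-\mu\beta\,h(r)\Big)\|\hat\xi\|^2\,\mathrm d\theta
\ge\Big(\frac\beta\gamma-\Phi(\mu\beta)\Big)\|\xi\|^2.
\]
Now apply Lemma~\ref{l:crit}.

(ii) Let $r$ attain the maximum defining $\Phi(\mu\beta)$. Since $g(0)=h(0)=0$, we have $r>0$. Choose $q$ with $|q|=1$ and $\re q=1-r$, let $c$ attain the minimum in \eqref{e:min}, and put $a=(1-K\bar q/2)/\beta$. In Lemma~\ref{l:rot} we then have $w=1+K(\bar q-1)/2$. By \eqref{e:K},
\[
\beta\re(\bar aw)=1-K/2-rK^2/4=0,\qquad \beta\re(qa)=1-r-K/2=-r\,g(r).
\]
It follows that $\re b=\frac r\beta\big(\Phi(\mu\beta)-\beta/\gamma\big)\ge0$, so the lemma applies.
\end{proof}

Part (ii) also limits what can be proved for general $C$. The choices $r=2$, $r=21/16$, and $r=1$ give
\begin{equation}\label{e:three}
\Phi(m)\ge\max\Big\{\frac34+\frac32m,\ \ \frac{33}{49}+\frac{\sqrt{231}}8m,\ \ \frac{\sqrt5-1}2+2m\Big\}.
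\end{equation}
These three affine functions are at least $0.97\,\Psi(m)$ on $[0,0.192]$, $[0.192,0.5]$, and $[0.5,\infty)$, respectively. As $\Psi$ is convex, it suffices to check the endpoints and the slope at infinity. Thus
\[
\frac\beta{\Psi(\mu\beta)}\ge0.97\,\frac\beta{\Phi(\mu\beta)}\qquad\text{for all }\beta,\mu>0.
\]
So Theorem~\ref{t:general} covers at least $97\%$ of the largest possible interval for $\gamma$. By \eqref{e:three}, this fraction tends to $1$ as $\mu\beta\to0$ and as $\mu\beta\to\infty$.

\section{Comparison with Other Methods}\label{s:comp}

We compare step size guarantees under (A1)--(A3). We make no claim about practical speed.

\paragraph{Ryu--V\~u.}
The table lists the proven upper limit on $\gamma\mu$ for several ratios $\sigma=\gamma/\beta$.
\begin{center}
\begin{tabular}{l|cccc}
 & $\sigma=1/4$ & $\sigma=1/2$ & $\sigma=3/4$ & $\sigma=1$\\ \hline
FRDR, \cite{RV,MBG} & $3/8$ & $1/4$ & $1/8$ & none\\
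FRDR, Theorem~\ref{t:general} & $5/12$ & $1/3$ & $1/4$ & $3/20$\\
CFRDR, Theorem~\ref{t:main} (exact) & $1/2$ & $1/2$ & $\sqrt7/6$ & $1/3$
\end{tabular}
\end{center}
No analysis of FRDR can reach the last row. By Theorem~\ref{t:affine} and \eqref{e:three}, FRDR can fail once $\gamma\mu\ge\frac12\big(1-\frac{\sqrt5-1}2\sigma\big)$, and this number is less than $\Lambda(\sigma)$ for every $\sigma\in(0,1]$. For $\sigma=1$, it can already fail at $\gamma\mu=1/6$.

\paragraph{Rieger--Tam.}
The backward-forward-reflected-backward method \cite{RT} has a single step size, evaluates $C$ once per iteration, and reduces to both DR and FRB. Its convergence is proved there for $\gamma<1/(8\mu)$. Iteration \eqref{e:single} has the same properties and converges for $\gamma<1/(3\mu)$.

\paragraph{Wang--Xia--Cai.}
The method of \cite{WXC} also has a single step size and contains DR and FRB. Its convergence theorem assumes that $C$ is cocoercive.

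\paragraph{Rold\'an.}
The forward primal-dual half-forward method \cite{Roldan} applies to \eqref{e:prob}. Like FBF, it allows $\gamma\mu$ close to $1$ when $\sigma$ is small, and it evaluates $C$ twice per iteration. Its step size condition excludes $\sigma=1$.

\paragraph{Arag\'on-Artacho--Malitsky--Tam--Torregrosa-Bel\'en.}
The reflected method of \cite{AMTT}, and the later framework of Zheng, Fu, Dong, and Li \cite{ZFDL}, handle sums of many operators. They evaluate each monotone-Lipschitz operator at two points per iteration.

\section{Conclusions}

We showed that one correction term lets the combination of DR and FRB keep the full step size range of FRB when $\beta\ge2\gamma$, and we found the exact range of the corrected method for all $\gamma\le\beta$. For the original FRDR method, we enlarged the range of Ryu and V\~u for every $\beta$ and found the exact range when $C$ is affine. We have not closed the gap of at most $3\%$ for FRDR with nonlinear $C$. We also do not know the exact range of CFRDR for $\gamma>\beta$, or whether a different correction does better when $\gamma>\beta/2$.

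\end{document}
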